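# How Many Budget Constraints Does the Quantile Formulation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a complete market, or one with deterministic coefficients, a single linear constraint on the quantile function describes the affordable distributions of terminal wealth. We measure how this breaks down when the Sharpe ratio carries unhedgeable risk. Our markets have zero interest rate, bounded Sharpe ratio and no portfolio constraints. Let $\mathcal N(\delta)$ be the number of linear constraints needed to describe the affordable set to Wasserstein accuracy $\delta$, among nonnegative payoffs with a fixed second moment bound. We prove that $\log\mathcal N(\delta)=O(\delta^{-1/2})$, and that this order is attained in a one-stock market whose Sharpe ratio is arbitrarily close to a constant. If the Sharpe ratio is a nonconstant, Lipschitz, $C^1$ function of an independent Ornstein–Uhlenbeck factor, bounded away from zero, then $\log\mathcal N(\delta)\ge c\delta^{-1/4}$.

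We also study a Black–Scholes market whose Sharpe ratio is reset once by a coin toss. There, two nondegenerate bounded distributions are priced by the same kernel only if they are affinely related. Every bounded nonnegative distribution with an atom at zero, scaled to the budget, is the unique optimum of a risk-averse Yaari investor.

**Key Words.** Quantile formulation, incomplete market, pricing kernel, Yaari's dual theory, polyhedral approximation, lower bound.

## 1 Introduction

An investor who cares only about the distribution of terminal wealth needs to know which distributions she can afford. In a complete market with pricing kernel $\rho$, the answer goes back to Dybvig (1988): the quantile function $G$ costs

$$\langle G,\rho\rangle:=\int_0^1G(z)F_\rho^{-1}(1-z)\,dz .$$

This formula underlies the work of Schied (2004), Carlier and Dana (2006) and Jin and Zhou (2008). He and Zhou (2011) built a general theory of portfolio choice on it, with one linear constraint and one Lagrange multiplier. Among their applications is the model of Yaari (1987), whose solution they found to be a digital option.

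He and Zhou extended the theory to incomplete markets with deterministic coefficients, and to the weakly complete markets of Schachermayer, Sîrbu and Taflin (2009). For a general stochastic opportunity set they noted that every pricing kernel gives a constraint, and they left the quantile formulation open.

Jouini and Kallal (2001), for finitely many states, and Bernard and Sturm (2022), for semimartingale markets, have studied the cost of a distribution in an incomplete market. After a relaxation in convex order, this cost is $\sup_\rho\langle G,\rho\rangle$. The formula does not say how many kernels matter. In the three-state example of Bernard and Sturm (2024) two suffice. One might hope that a low-dimensional factor model needs only a few, at least approximately. We show that this hope fails.

First, we consider a Black–Scholes market with one unhedgeable coin toss. Each bounded distribution, up to affine maps, then needs its own kernel (Theorem 1). In Yaari's model, the only feature of the digital solution that survives among bounded payoffs is the chance of losing everything (Theorem 2). This contrasts with the solutions for a given pricing kernel in He and Zhou (2011), Rüschendorf and Vanduffel (2020) and He and Jiang (2021). Boudt, Dragun and Vanduffel (2022) enrich the model with variance or benchmark constraints, whereas we add none. Theorem 2 is a dual-theory counterpart of the rationalisation by expected utility in Bernard, Chen and Vanduffel (2015).

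Second, we count the constraints needed for accuracy $\delta$. Suppose there is one stock, whose Sharpe ratio lies between two positive constants and is independent of the stock's noise. Suppose also that the integrated squared Sharpe ratio over the last $h$ units of time has forecast error of order $h^{1+H}$, where $0\le H<1$, with a small constant if $H=0$. Then

$$\mathcal N(\delta)\ge\exp\big(c\,\delta^{-1/(2+4H)}\big)$$

for small $\delta$ (Theorem 3). An Ornstein–Uhlenbeck factor has $H=1/2$. At $H=0$ the bound matches the upper bound $\exp(C\delta^{-1/2})$, which holds in all our markets (Theorem 4). We know of no earlier bound on the growth of $\mathcal N(\delta)$.

It is classical that round convex bodies in high dimension need exponentially many facets. The work here lies in proving that the budget set of a two-factor market is round in many directions at once.

Section 2 describes the budget set. Section 3 treats the coin toss. Sections 4 and 5 prove the lower and upper bounds, and Section 6 concludes.

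## 2 The Budget Set in Quantiles

### 2.1 The market

Let $(\mathcal F_t)_{0\le t\le T}$ satisfy the usual conditions, with $\mathcal F_0$ trivial and $\mathcal F_T=\mathcal F_{T-}$. Let $W$ be an $m$-dimensional Brownian motion in this filtration, which may also carry other noise. The interest rate is zero, and the market price of risk $\theta$ is bounded and progressively measurable. We absorb the invertible volatility matrix into the portfolio, so that wealth processes have the form

$$x+\int_0^t\pi_u^\top(\theta_u\,du+dW_u).$$

They are required to be bounded below. A claim is *affordable from $x$* if it is dominated by such a terminal wealth.

Let $\mathcal K$ be the space of terminal values of bounded wealth processes started at $0$. A *kernel* is a nonnegative $\rho\in L^2$ with $E\rho=1$ that is orthogonal to $\mathcal K$. By localisation and Fatou's lemma, $E[\rho X]\le x$ for every terminal wealth $X$ from $x$. Equality holds if the wealth process is dominated in $L^2$. Put

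$$V_t=\int_0^t|\theta_u|^2du,\qquad \xi_t=\int_0^t\theta_u^\top dW_u+\tfrac12V_t,\qquad \xi=\xi_T .$$

Then $e^{\xi_t}$ is the numéraire portfolio and $e^{-\xi}$ is the minimal kernel.

We use the Hardy–Littlewood inequality: $\langle G,\rho\rangle$ is the minimum of $E[\rho X]$ over all $X$ with quantile function $G$. If $\rho$ is atomless, $G$ is bounded below and the minimum is finite, then the only minimiser is $G(1-F_\rho(\rho))$ (He and Zhou 2011, Lemma 1). For $X\ge0$ with quantile function $G$,

$$\langle G,\rho\rangle=\int_0^\infty L_\rho\big(P(X>y)\big)\,dy,\qquad L_\rho(p):=\int_0^pF_\rho^{-1}(z)\,dz. \tag{1}$$

### 2.2 Affordable quantiles

Let $\mathbb G$ be the set of square-integrable quantile functions. The $L^2(0,1)$ distance on $\mathbb G$ is the quadratic Wasserstein distance. Let $\mathbb A\subset\mathbb G$ be the closure of the set of quantile functions of square-integrable claims affordable from $1$.

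The next lemma is only a tool. It is a metric form of the minimax formula of Bernard and Sturm (2022). The convex order is removed by an almost fair gamble just before $T$, in the spirit of Bichuch and Sturm (2014, Section 3.2).

**Lemma 1** *For $G\in\mathbb G$,*

$$\operatorname{dist}(G,\mathbb A)=\sup_\rho\frac{(\langle G,\rho\rangle-1)_+}{\|\rho\|_2},$$

*where $\rho$ ranges over all kernels.*

**Proof** Call the right side $d$. We have $\langle\cdot,\rho\rangle\le1$ on $\mathbb A$, so Cauchy–Schwarz gives $\operatorname{dist}(G,\mathbb A)\ge d$. Both sides are 1-Lipschitz in $G$, so for the converse we may assume that $G$ is bounded.

Let $\mathcal C=1+\mathcal K-L^2_+$, and let $\mathcal D$ be the set of random variables dominated by $G$ in convex order. Both sets are convex. If their distance exceeded $d$, some unit vector $\rho\in L^2$ would satisfy

$$\inf_{X\in\mathcal D}E[\rho X]-\sup_{X\in\mathcal C}E[\rho X]>d.$$

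The supremum being finite, $\rho/E\rho$ would be a kernel. We would then have $\langle G,\rho\rangle-E\rho>d$, contrary to the definition of $d$.

Hence, for $\eta>0$, there are $X\in\mathcal D$ and a bounded wealth process $Y$ from $1$ with $\|(X-Y_T)_+\|_2<d+\eta$. Put $X_t=E[X|\mathcal F_t]\in\mathcal D$. For $t$ near $T$ we still have $\|(X_t-Y_t)_+\|_2<d+\eta$.

By Strassen (1965), two laws in convex order admit a martingale coupling. So there is a bounded Borel function $k_t$ such that $\int_0^1k_t(X_t,u)\,du=X_t$, and $k_t(X_t,U)$ has quantile function $G$ whenever $U$ is uniform and independent of $X_t$.

Let $P_t=e^{\xi_t-\xi}P$, which agrees with $P$ on $\mathcal F_t$. Under $P_t$, the process $W^1+\int\theta^1du$ is a Brownian motion after $t$. Transform its increment over $[t,T]$ into a $P_t$-uniform variable $U_t$, and put $Z_t=k_t(X_t,U_t)$. By martingale representation, $Z_t-X_t$ is the result of a bounded trading gain on $[t,T]$. Thus $Z_t-(X_t-Y_t)_+$ is affordable from $1$.

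As $t\uparrow T$, $P_t\to P$ in total variation, so the quantile function of $Z_t$ under $P$ tends to $G$ in $L^2$. Therefore $\operatorname{dist}(G,\mathbb A)\le d+\eta$. ∎

### 2.3 Counting constraints

Let $\mathbb B=\{G\in\mathbb G:G\ge0,\ \|G\|_2\le2\}$. A *valid constraint* is an inequality $\ell(G)\le x$ that holds on $\mathbb A$, where $\ell$ is any linear functional. It need not come from a kernel.

Define $\mathcal N(\delta)$ as the least number of valid constraints such that every $G\in\mathbb B$ satisfying them lies within distance $\delta$ of $\mathbb A$. If $\theta$ is deterministic, the minimal kernel alone suffices, and $\mathcal N(\delta)\le1$ for every $\delta$.

## 3 One Unhedgeable Coin Toss

Fix $0<a<b$ and $0<t_0<T$. In this section $m=1$, with $\theta=a$ up to time $t_0$ and $\theta=\Theta$ afterwards. The variable $\Theta$ is independent of $W$ and equals $a$ or $b$ with probability $1/2$ each. The filtration is generated by $W$ and, from $t_0$ on, by $\Theta$. The difference $b-a$ may be arbitrarily small.

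### 3.1 A separate kernel for each distribution

For bounded $G$, write $\mathrm{cost}(G)=\sup_\rho\langle G,\rho\rangle$. No claim with quantile function $G$ is affordable from less.

**Proposition 1** *Let $G$ be bounded and nonconstant. There is a kernel $\rho\le2e^{-\xi}$, with $\log\rho$ having a positive density on $\mathbb R$, such that:*

(i) *$X=G(1-F_\rho(\rho))$ is replicable from $\langle G,\rho\rangle=\mathrm{cost}(G)$.*

(ii) *If $\tilde X$ is bounded below, has quantile function $\tilde G$, and is affordable from $\langle\tilde G,\rho\rangle<\infty$, then $\tilde X=\alpha X+\beta$ for constants $\alpha\ge0$ and $\beta$.*

**Proof** *Step 1: a first-order condition.* Put $\eta=\xi_{t_0}$. Let $\iota=1$ if $\Theta=a$, and $\iota=-1$ otherwise. Under $\hat Q=e^{-\xi}P$, the coin is still fair and independent of the earlier history. Hence

$$\rho_l=e^{-\xi}\big(1+\iota\,l(\eta)\big)$$

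is a kernel for every Borel $l:\mathbb R\to[-1,1]$. If $|l|<1$, then $-\log\rho_l=y_\Theta(\eta)+\xi-\eta$, where

$$y_a(y)=y-\log(1+l(y)),\qquad y_b(y)=y-\log(1-l(y)).$$

Let $g$ be nondecreasing and bounded below, and let $X=g(-\log\rho_l)$. Put $Q_vg(y)=Eg(y-v/2+\sqrt vZ)$, with $Z$ standard normal, and $u_s=Q_{s^2(T-t_0)}g$ for $s\in\{a,b\}$. Then

$$E[\rho_{l'}X]=\tfrac12E_{\hat Q}\big[(1+l'(\eta))\,u_a(y_a(\eta))+(1-l'(\eta))\,u_b(y_b(\eta))\big].$$

If this expression has a finite maximum at $l'=l$, then

$$u_a\circ y_a=u_b\circ y_b\quad\text{a.e.} \tag{2}$$

When $g$ is bounded, (2) makes $X$ replicable. Indeed, the market is complete after $t_0$, and the price of $X$ at $t_0$ is a function of $\eta$ alone.

*Step 2: existence.* The map $l\mapsto\langle G,\rho_l\rangle$ is concave, and continuous in the $L^2$ space of the law of $\eta$. It therefore has a maximiser $l$. Put $\rho=\rho_l$, which has a positive density on $(0,\infty)$ and possibly an atom at $0$. Put $g(y)=G(1-F_\rho(e^{-y}))$. This function is nonconstant, since otherwise $\langle G,\rho\rangle=G(0+)<\langle G,e^{-\xi}\rangle$.

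For $|l'|<1$ and $0<t<1$, let $\rho^t=(1-t)\rho+t\rho_{l'}$, which is atomless, and let $X^t=G(1-F_{\rho^t}(\rho^t))$. Then $E[\rho^tX^t]\le\langle G,\rho\rangle\le E[\rho X^t]$, so

$$E[(\rho_{l'}-\rho)X^t]\le0. \tag{3}$$

As $t\downarrow0$, we have $X^t\to g(-\log\rho)$ a.s. on $\{\rho>0\}$, and $\liminf X^t\ge\sup g$ on $\{\rho=0\}$.

Take $l'=l\mathbf 1_{\{|l|<1\}}$. Then $\rho_{l'}-\rho$ equals $e^{-\xi}$ on $\{\rho=0\}$, equals $-e^{-\xi}$ on $\{\rho=2e^{-\xi}\}$, and vanishes elsewhere. These two events have the same $\hat Q$-probability. On the second, $g(-\log\rho)<\sup g$ with positive conditional probability. So (3) forces both events to be null, and we may assume $|l|<1$.

Letting $t\downarrow0$ in (3) for general $l'$ now gives (2). Thus $X$ is replicable from $E[\rho X]=\langle G,\rho\rangle$, which proves (i).

*Step 3: rigidity.* The hypothesis of (ii) gives $E[\rho\tilde X]=\langle\tilde G,\rho\rangle$. So $\tilde X=\tilde g(-\log\rho)$ with $\tilde g$ nondecreasing. Also $E[\rho_{l'}\tilde X]\le E[\rho\tilde X]$ for every $l'$. Hence (2) holds for the corresponding functions $\tilde u_a,\tilde u_b$. They are monotone and finite at arbitrarily large arguments, so they are finite everywhere and continuous.

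The functions $u_a,u_b$ are continuous and strictly increasing, with the same range. So $\nu=u_b^{-1}\circ u_a$ is an increasing homeomorphism of $\mathbb R$. For a.e. $y$ we have $y_b=\nu(y_a)$ and $2e^{-y}=e^{-y_a}+e^{-\nu(y_a)}$. Thus $y_a$ agrees a.e. with a homeomorphism. By continuity, $\tilde u_a=\tilde u_b\circ\nu$ everywhere.

Put $\tau=(b^2-a^2)(T-t_0)$. Since $u_b=Q_\tau u_a$ and $\tilde u_b=Q_\tau\tilde u_a$, both $u_a$ and $\tilde u_a$ are harmonic for the Markov chain

$$Y_{k+1}=\nu(Y_k)-\tau/2+\sqrt\tau Z_k,$$

where the $Z_k$ are independent standard normals.

The bounded martingale $u_a(Y_k)$ converges, so $Y_k$ converges in $[-\infty,\infty]$. A finite limit would make $Z_k$ converge. So the limit is $\pm\infty$, and

$$P_y(Y_k\to+\infty)=\frac{u_a(y)-u_a(-\infty)}{u_a(\infty)-u_a(-\infty)}>0.$$

The martingale $\tilde u_a(Y_k)$ is bounded below and so has a finite limit. Therefore $\tilde u_a(\infty)<\infty$. By bounded convergence, $\tilde u_a(y)$ is an affine function of the same probability. Hence $\tilde u_a=\alpha u_a+\beta$ with $\alpha\ge0$. Gaussian convolution is injective on bounded functions, so $\tilde g=\alpha g+\beta$ a.e. ∎

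**Theorem 1** *In the coin-toss market, let $G_1,G_2$ be bounded nonconstant quantile functions. Unless $G_2=\alpha G_1+\beta$ for some $\alpha>0$ and $\beta$,*

$$\mathrm{cost}(G_1+G_2)<\mathrm{cost}(G_1)+\mathrm{cost}(G_2),$$

*and no kernel satisfies $\langle G_i,\rho\rangle=\mathrm{cost}(G_i)$ for both $i=1,2$.*

**Proof** The cost is subadditive, and a common kernel would give equality. Suppose equality holds, and let $\rho$ be the kernel of Proposition 1 for $G_1+G_2$. Then $\langle G_i,\rho\rangle=\mathrm{cost}(G_i)$ for both $i$. By (i), each $G_i$ is attained at that cost. By (ii), each is an affine image of $G_1+G_2$. ∎

One kernel prices every distribution when $a=b$. As soon as $b>a$, a continuum is needed.

### 3.2 Yaari's dual model

A Yaari investor maximises

$$\mathcal V(X)=\int_0^\infty w\big(P(X>y)\big)\,dy$$

over claims $X\ge0$ affordable from $x_0>0$. A *distortion* $w$ is an increasing bijection of $[0,1]$ that is $C^1$ on $(0,1)$. Convexity of $w$ expresses risk aversion.

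**Theorem 2** *In the coin-toss market, let $G\ge0$ be bounded and nonconstant, with $\mathrm{cost}(G)=x_0$. The following are equivalent.*

(i) *The distribution has an atom at zero.*

(ii) *For some convex distortion, the optimal payoff is unique and has quantile function $G$.*

(iii) *The same holds for some distortion.*

**Proof** Take $\rho$ and $X$ from Proposition 1.

Assume (i), and put $p_0=P(X>0)<1$. The function $L_\rho$ is strictly convex and $C^1$ on $(0,1)$. Let $\bar w$ equal $L_\rho$ on $[0,p_0]$ and follow its tangent at $p_0$ afterwards. Then $w=\bar w/\bar w(1)$ is a convex distortion. By (1), every feasible $\tilde X$ satisfies

$$\bar w(1)\,\mathcal V(\tilde X)\le\langle\tilde G,\rho\rangle\le x_0,$$

with equality throughout for $X$.

If equality holds for $\tilde X$, Proposition 1(ii) gives $\tilde X=\alpha X+\beta$. The atom at zero forces $\beta\ge0$. If $\beta>0$, the first inequality is strict, because $\bar w(1)<L_\rho(1)$. So $\beta=0$, and then $\alpha=1$. This proves (ii), which implies (iii).

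Assume (iii), and suppose that $P(X>0)=1$. The constant $x_0$ is feasible, so uniqueness gives $\mathcal V(X)>x_0$. The quantile function $(G-\eta)_+$ has value at least $\mathcal V(X)-\eta$.

For kernels $\rho'\le2e^{-\xi}$, we have $L_{\rho'}(p)\to1$ uniformly as $p\uparrow1$. By (1) and Proposition 1, $(G-\eta)_+$ is therefore attained at a cost of at most $x_0-\eta+o(\eta)$. Rescaled to the budget, it has value at least

$$x_0\,\frac{\mathcal V(X)-\eta}{x_0-\eta+o(\eta)}.$$

This exceeds $\mathcal V(X)$ for small $\eta$, a contradiction. ∎

In this market the dual theory places no restriction on the shape of a bounded positive part of the payoff. The digital solution depends on the budget set being flat.

## 4 A Lower Bound

**Assumption 1** *We have $m=1$, and the filtration is generated by $W$ and an independent Brownian motion $B$. The process $\theta$ is progressively measurable for the filtration of $B$, and $0<a\le\theta\le b$.*

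Put

$$M_t=E[V_T|\mathcal F_t],\qquad \Delta(h)=\|V_T-M_{T-h}\|_2 .$$

Thus $\Delta(h)$ is the error in forecasting the variance that the numéraire portfolio will realise in the last $h$ units of time.

**Assumption 2** *For some $H\in[0,1)$, $\varepsilon>0$ and $K\ge1$,*

$$K^{-1}\varepsilon h^{1+H}\le\Delta(h)\le\varepsilon h^{1+H},\qquad 0<h\le T.$$

*If $H=0$, then $\varepsilon\le\varepsilon_0$, where $\varepsilon_0=\varepsilon_0(a,b,T)>0$ is fixed in the proof of Proposition 2.*

Both assumptions hold throughout this section. Constants $c,C>0$ depend only on $a,b,T,H$. A parameter $\kappa>0$ is taken small in terms of these. An integer $n$ is taken large in terms of these and of $\varepsilon,K,\kappa$. Put

$$s=\kappa\varepsilon n^{-1-2H}.$$

We shall perturb the numéraire payoff by $n$ small oscillations with arbitrary signs. For each sign pattern, the minimal kernel underprices the resulting distribution by an amount of order $s^2$. For an average of several nearly orthogonal patterns, the underpricing is much smaller.

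### 4.1 The perturbed payoffs

Fix a nonzero $\chi\in C_c^\infty(0,1)$. For $\sigma\in[-1,1]^n$, put $|\sigma|^2=n^{-1}\sum_i\sigma_i^2$ and

$$\Psi(x)=\kappa n^{-3}\sum_{i=1}^n\sigma_i\,\chi(nx-i+1),\qquad \psi=\Psi''.$$

For $0\le k\le5$,

$$\|\Psi^{(k)}\|_\infty\le C\kappa n^{k-3},\qquad \|\Psi^{(k)}\|_2\le C\kappa n^{k-3}|\sigma|. \tag{4}$$

Norms of functions on $\mathbb R$ refer to Lebesgue measure.

Given $B$, the bridge $\beta_t=\xi_t-(V_t/V_T)\xi$ is independent of $\xi$. It is centred Gaussian, with variance at most $b^2(T-t)$. Let $\mathcal H$ be the $\sigma$-field generated by $B$ and $\beta$. Given $\mathcal H$, the variable $\xi$ has the $N(V_T/2,V_T)$ density, which we denote by $p(\cdot|V_T)$.

We shall use the following consequence of Itô's formula. If $J$ is a bounded martingale that is a stochastic integral against $W$, then $e^{\xi_t}J_t$ is self-financing, and

$$E[\rho e^\xi J_T]=J_0\quad\text{for every kernel }\rho. \tag{5}$$

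The hedge below uses a variance budget, as in Bick (1995), and resets it at a geometric sequence of times.

**Lemma 2** *There are an $\mathcal H$-measurable random $C^1$ function $R$, linear in $\sigma$, and a number $P_\sigma\in[0,2]$, affine in $\sigma$, such that*

$$X=e^\xi\big(1+\psi(\xi)-R(\xi)\big)$$

*satisfies $E[\rho X]=P_\sigma$ for every kernel. Moreover:*

(i) *$\|R\|_\infty\le C\kappa/n$ and $\|R'\|_\infty\le C\kappa$ a.s.*

(ii) *$E\|R\|_\infty^2\le Cs^2$ and $E\big[\|R\|_2^2+n^{-2}\|R'\|_2^2\big]\le Cs^2|\sigma|^2$.*

(iii) *For some positive integer $x_*\le C$ and all $|x|\ge x_*$, $E[R(x)^2|B]\le C\kappa^2n^{-6}e^{-cx^2}$.*

**Proof** Let $S_v\psi(y)=E\psi(y+v/2+\sqrt vZ)$, so that $\partial_vS_v\psi=\frac12S_v(\psi''+\psi')$. Put

$$\gamma=1-\frac{a^2}{2b^2},\qquad h_j=T\gamma^j,\qquad t_j=T-h_j\qquad(j\ge0).$$

For $t\in[t_j,t_{j+1}]$, the variance budget $M_{t_j}-V_t$ lies in $[a^2h_j/2,\,b^2h_j]$. Define $J_0=S_{M_0}\psi(0)$ and

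$$dJ_t=\theta_t\,\big(S_{M_{t_j}-V_t}\psi'\big)(\xi_t)\,dW_t\quad\text{on }(t_j,t_{j+1}].$$

By Itô's formula, $J$ has the same increments as $S_{M_{t_j}-V_t}\psi(\xi_t)$ on this interval. Summing over $j$ gives $J_T=\psi(\xi)-R(\xi)$, where

$$R(x)=\sum_{j\ge0}\int_{M_{t_j}-V_{t_{j+1}}}^{M_{t_{j+1}}-V_{t_{j+1}}}\partial_vS_v\psi\big(\alpha_jx+\beta_{t_{j+1}}\big)\,dv,\qquad \alpha_j=\frac{V_{t_{j+1}}}{V_T}\in[c,1].$$

The bounds that follow justify the summation. The $j$th interval of integration lies in $[a^2h_j/2,b^2h_j]$. Its length $D_j=|M_{t_{j+1}}-M_{t_j}|$ satisfies $D_j\le b^2h_j$ and $\|D_j\|_2\le\varepsilon h_j^{1+H}$.

We may put the derivatives either on $\Psi$ or on the Gaussian density. By (4), for $k=0,1$,

$$\|\partial_y^k\partial_vS_v\psi\|_\infty\le C\kappa n^{1+k}\min\{1,(n^2v)^{-2}\}.$$

The same bound, multiplied by $|\sigma|$, holds for the $L^2$ norm. Therefore

$$\|R^{(k)}\|_\infty\le C\kappa n^{1+k}\Lambda,\qquad \|R^{(k)}\|_2\le C\kappa n^{1+k}|\sigma|\Lambda,$$

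where $\Lambda=\sum_jD_j\min\{1,(n^2h_j)^{-2}\}$. Summing geometric series gives $\Lambda\le Cn^{-2}$ and, since $H<1$, $\|\Lambda\|_2\le C\varepsilon n^{-2-2H}$. This proves (i) and (ii). It also gives $|J_t|\le C\kappa/n$, so (5) applies with $P_\sigma=1+J_0$.

For (iii), note that $\Psi$ is supported in $[0,1]$. Hence $|\partial_vS_v\psi(y)|\le C\kappa n^{-3}v^{-2}$ for all $y$, with an additional factor $e^{-cy^2/v}$ when $|y|\ge2+2b^2T$. Given $B$, we have $|\alpha_jx+\beta_{t_{j+1}}|\ge\alpha_j|x|/2$ outside an event of probability at most $2e^{-cx^2/h_j}$. So for $|x|\ge x_*$, the $j$th term has conditional $L^2$ norm at most $C\kappa n^{-3}h_j^{-1}e^{-cx^2/h_j}$. Summing over $j$ proves (iii). ∎

Put $\varpi(x)=p(x|V_T)/E\,p(x|V_T)$ and $r(x)=E[R(x)\varpi(x)]$. Then $r(\xi)=E[R(\xi)|\xi]$.

The weight $\varpi(x)$ depends only on $B$ and has mean one. It is at most $C$ for $|x|\le x_*$, and $|\varpi'(x)|\le C(1+|x|)\varpi(x)$ everywhere. Using (i) and (ii) for $|x|\le x_*$, and (i) and (iii) elsewhere, we obtain for large $n$

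$$\|r\|_\infty\le C\min\{s,\kappa/n\},\qquad \|r'\|_\infty\le C\kappa. \tag{6}$$

Let $f=\psi-r$. For small $\kappa$, the function $e^x(1+f(x))$ is positive and increasing. Let $G_\sigma$ be the quantile function of

$$X^0:=E[X|\xi]=e^\xi\big(1+f(\xi)\big).$$

Then $G_\sigma$ is affine in $\sigma$, $\|G_\sigma\|_2\le C$, and $\langle G_\sigma,e^{-\xi}\rangle=P_\sigma$.

For a kernel $\rho$, put $\varphi(x)=F_\rho^{-1}(1-F_\xi(x))$ and $\rho^*=\varphi(\xi)$. The variable $\rho^*$ has the law of $\rho$ and is nonincreasing in $\xi$. Hence

$$\langle G_\sigma,\rho\rangle=E[\rho^*X^0],\qquad \langle G_\sigma,\rho\rangle-P_\sigma=E[(\rho^*-\rho)X]. \tag{7}$$

### 4.2 Sign patterns are expensive

**Proposition 2** *For every $\sigma\in\{-1,1\}^n$ there is a kernel $\rho\le2e^{-\xi}$ with*

$$\langle G_\sigma,\rho\rangle\ge P_\sigma+cK^{-2}s^2 .$$

**Proof** Let $h=\tau/n^2$, with $\tau\in(0,1)$ to be fixed. Put

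$$t=T-h,\qquad D=V_T-M_t,\qquad \zeta=\psi''(\xi_t)D .$$

Then $\zeta$ is a stochastic integral against $B$, and $|\zeta|\le1/2$. The product of $e^{-\xi_u}$ with a bounded wealth process is a square-integrable integral against $W$. So $\rho=e^{-\xi}(1+\lambda\zeta)$ is a kernel for $0<\lambda\le1$.

Define $\Phi$ on $(0,\infty)$ by $\Phi'(y)=-(1+f(-\log y))/y$. Then $\Phi'(e^{-\xi})=-X^0$ and $0<\Phi''(y)\le2/y^2$. Consequently

$$\Phi(\rho^*)\ge\Phi(e^{-\xi})-X^0(\rho^*-e^{-\xi}),$$

$$\Phi(\rho)\le\Phi(e^{-\xi})-\lambda(1+f(\xi))\zeta+4\lambda^2\zeta^2 .$$

Since $E\Phi(\rho^*)=E\Phi(\rho)$ and $E\zeta=0$, (7) gives

$$\langle G_\sigma,\rho\rangle-P_\sigma\ge\lambda E[f(\xi)\zeta]-4\lambda^2E\zeta^2. \tag{8}$$

Here $E\zeta^2\le C\kappa^2n^2\Delta(h)^2$.

Put $v=M_t-V_t$. Both $v$ and $v+D$ lie in $[a^2h,b^2h]$. For bounded $g$, conditioning on $\mathcal F_t$ and $B$, and using $E[D|\mathcal F_t]=0$, gives

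$$E[g(\xi)\zeta]=E\big[\zeta\,(S_{v+D}\,g-S_vg)(\xi_t)\big]. \tag{9}$$

For $u\le b^2h$, (4) gives $|\partial_uS_u\psi-\frac12\psi''|\le C\kappa n(\sqrt\tau+1/n)$. Given $B$, the density of $\xi_t$ is at least $c$ on $[0,1]$. Also $\|\psi''\|_2^2\ge c\kappa^2n^2$ for a sign vector. Hence

$$E[\psi(\xi)\zeta]\ge\big(c-C\sqrt\tau-C/n\big)\kappa^2n^2\Delta(h)^2 .$$

Fix $\tau$ so that the bracket is at least $c/2$ for large $n$.

Next, $\|\partial_uS_ur\|_\infty\le C\|r\|_\infty/u$. By (6) and (9),

$$|E[r(\xi)\zeta]|\le C\kappa n\,s\,\Delta(h)^2/h\le C\varepsilon n^{-2H}\,\kappa^2n^2\Delta(h)^2 .$$

This is at most half of the preceding lower bound if $H>0$ and $n$ is large. It is also so if $H=0$ and $\varepsilon$ is below a constant, which we take as $\varepsilon_0$.

Thus $E[f(\xi)\zeta]\ge c\kappa^2n^2\Delta(h)^2$. For a small constant $\lambda$, the right side of (8) is at least $c\kappa^2n^2\Delta(h)^2\ge cK^{-2}s^2$. ∎

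### 4.3 Averages are cheap

The next estimate has to hold for all kernels, however irregular.

**Proposition 3** *For every $\sigma\in[-1,1]^n$ and every kernel $\rho$,*

$$\langle G_\sigma,\rho\rangle\le P_\sigma+Cs^2\big(|\sigma|^2+\kappa\big).$$

**Proof** We may assume $\langle G_\sigma,\rho\rangle\ge P_\sigma$. For $y>0$, define $x(y)$ by $P(\xi<x(y))=P(\rho>y)$. Then $\{\rho^*>y\}=\{\xi<x(y)\}$ a.s. For $Z\in L^2$ and any numbers $k(y)$,

$$E[(\rho^*-\rho)Z]=\int_0^\infty E\Big[\big(\mathbf 1_{\{\xi<x(y)\}}-\mathbf 1_{\{\rho>y\}}\big)\big(Z-k(y)\big)\Big]dy. \tag{10}$$

Levels with $x(y)=\pm\infty$ contribute nothing and are omitted. The image of Lebesgue measure on the other levels under $x(\cdot)$ is $\mu=-d\varphi$, and

$$\int P(\xi<x)\,\mu(dx)\le1. \tag{11}$$

With $\eta_0=\min\{1,a^2T/2\}$, we also have

$$e^x\sup_{|u|\le\eta_0}p(x+u|V_T)\le C\,P(\xi<x\,|\,B),\qquad x\in\mathbb R. \tag{12}$$

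For $x\le0$, this holds because the density varies by a factor of at most $Ce^{|x|}$ on $[x-\eta_0,x+\eta_0]$. For $x\ge0$, the left side is bounded above and the right side is bounded below.

*Step 1: $\rho$ is close to $\rho^*$.* Put

$$d=E\big[|\rho-\rho^*|e^\xi\big],\qquad \Sigma=E\big[(\rho-\rho^*)e^\xi\big].$$

Let $A_y$ be the symmetric difference of $\{\rho>y\}$ and $\{\xi<x(y)\}$. Then

$$d=\int E[e^\xi;A_y]\,dy,\qquad \Sigma=\int E\big[|e^\xi-e^{x(y)}|;A_y\big]\,dy,$$

the second identity coming from (10).

Let $0<\eta\le\eta_0$. If $|\xi-x|>\eta$, then $e^\xi\le(2/\eta)|e^\xi-e^x|$. By (11) and (12), the region $|\xi-x(y)|\le\eta$ contributes at most $C\eta$ to $d$. Hence $d\le C\eta+2\Sigma/\eta$.

Since $|X-e^\xi|\le C_1\kappa e^\xi/n$, (7) gives $0\le-\Sigma+C_1\kappa d/n$. Choosing $\eta=4C_1\kappa/n$, we get

$$d\le C\kappa/n. \tag{13}$$

*Step 2: $\mu$ does not concentrate.* Divide $[-x_*,x_*)$ into half-open cells of length $1/n$. Let $U$ be a union of $k\ge1$ cells, and let $t=T-n^{-2}$. Write $\varsigma=\operatorname{sign}(W_T-W_t)$. The variable $\mathbf 1_U(\xi_t)\varsigma$ is a bounded integral against $W$ with mean zero. By (5),

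$$E\big[\rho^*e^\xi\mathbf 1_U(\xi_t)\varsigma\big]\ge-d. \tag{14}$$

Let $\tilde E$ denote expectation conditional on $\mathcal F_t$ and $B$, tilted by $e^\xi$. Under $\tilde E$, the pair $(\xi-\xi_t,\,W_T-W_t)$ is Gaussian. Its means are $O(n^{-2})$, its variances are of order $n^{-2}$, and its correlation is at least $a/b$. Therefore $|\tilde E\varsigma|\le C/n$. Moreover, the covariance of $\mathbf 1_{\{\xi>x\}}$ and $\varsigma$ is nonnegative for all $x$, and is at least $c$ when $|x-\xi_t|\le1/n$.

Since $\rho^*=\varphi(\infty)+\int\mathbf 1_{\{\xi<x\}}\mu(dx)$ a.s., it follows that

$$\tilde E[\rho^*\varsigma]\le-c\,\mu(I)+\frac Cn\tilde E\rho^*\quad\text{when }\xi_t\text{ lies in the cell }I .$$

Each cell contains $\xi_t$ with probability between $c/n$ and $C/n$. On that event, the conditional mean of $e^\xi$ is between $c$ and $C$. So (14) yields

$$c\,\mu(U)\le nd+C\,E\big[\rho^*e^\xi;\ \xi_t\in U\big].$$

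We claim that the last expectation is at most $Ck/n$. On $\{\xi\ge-x_*-1\}$ we have $\rho^*\le C$, because $\varphi(x)P(\xi<x)\le1$. This part contributes at most $Ck/n$. On $\{\xi<-x_*-1\}$ we have $e^\xi\le1$, and $\xi_t\in U$ requires $\beta_t\ge1/2$. Given $\xi$, that event has probability at most $4b^2/n^2$. As $E\rho^*=1$, the claim follows.

With (13), we obtain $\mu(U)\le C_2(k/n+\kappa)$. Taking for $U$ the union of the cells with $\mu(I)>C_2/n$ gives

$$\sum_I\big(\mu(I)-C_2/n\big)_+\le C_2\kappa. \tag{15}$$

*Step 3: the cost of the hedging error.* Write $X=\Xi(\xi)$, where $\Xi(u)=e^u(1+\psi(u)-R(u))$. This function is $\mathcal H$-measurable, and $(\log\Xi)'\ge1/2$ by Lemma 2(i).

Use (10) with $Z=X$ and $k(y)=e^x(1+\psi(x))$, where $x=x(y)$. The random variable inside the expectation is at most

$$(X-k(y))_+\mathbf 1_{\{\xi<x\}}+(k(y)-X)_+\mathbf 1_{\{\xi\ge x\}} .$$

By monotonicity of $\Xi$, this is at most $|\Xi(x)-k(y)|=e^x|R(x)|$. It vanishes unless $|\xi-x|\le4|R(x)|$. Its expectation given $\mathcal H$ is thus at most

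$$8e^xR(x)^2\sup_{|u|\le\eta_0}p(x+u|V_T).$$

By Lemma 2(iii), (11) and (12), the levels with $|x|\ge x_*$ contribute at most $C\kappa^2n^{-6}$ in total. Since $H<1$, this is at most $\kappa s^2$ for large $n$.

The other levels contribute at most $C\,E\sum_I\mu(I)\sup_IR^2$. On each cell,

$$\sup_IR^2\le2n\int_IR^2+\frac1n\int_I(R')^2 .$$

By (15), their contribution is therefore at most

$$C\,E\big[\|R\|_2^2+n^{-2}\|R'\|_2^2+\kappa\|R\|_\infty^2\big].$$

Lemma 2(ii) and (7) complete the proof. ∎

### 4.4 The number of constraints

**Theorem 3** *Under Assumptions 1 and 2, there is $c_0>0$ such that, for all sufficiently small $\delta>0$,*

$$\mathcal N(\delta)\ge\exp\big(c_0\,\delta^{-1/(2+4H)}\big).$$

**Proof** Let $c_1=cK^{-2}$ be the constant in Proposition 2, and let $C_3$ be the constant in Proposition 3. Fix an integer $q\ge2$ and a small $\kappa$ with $C_3(2/q+\kappa)\le c_1/2$. Define

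$$\hat G_\sigma=1+\omega\big(G_\sigma-P_\sigma-c_1s^2/2\big),$$

where the constant $\omega>0$ is small enough that $\hat G_\sigma\in\mathbb B$ for all $\sigma$ and all large $n$. The map $\sigma\mapsto\hat G_\sigma$ is affine. Lemma 1 and the two propositions give

$$\operatorname{dist}(\hat G_\sigma,\mathbb A)\ge c_2s^2\ \text{ for }\sigma\in\{-1,1\}^n,\qquad \hat G_\sigma\in\mathbb A\ \text{ for }|\sigma|^2\le2/q,$$

with $c_2>0$ independent of $n$.

Take a maximal family of sign vectors whose pairwise inner products are at most $n/q$. By Hoeffding's inequality, the fraction of sign vectors having inner product greater than $n/q$ with a given one is at most $e^{-n/(2q^2)}$. So the family has at least $e^{n/(2q^2)}$ members. The average $\bar\sigma$ of any $q$ distinct members satisfies $|\bar\sigma|^2\le2/q$, and so $\hat G_{\bar\sigma}\in\mathbb A$.

A linear constraint violated by $q$ of the corresponding $\hat G_\sigma$ is violated by their average. A valid constraint therefore excludes fewer than $q$ of them. If $\delta<c_2s^2$, all of them must be excluded. Hence

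$$\mathcal N(\delta)\ge q^{-1}e^{n/(2q^2)}\quad\text{whenever}\quad\delta<c_2\kappa^2\varepsilon^2n^{-2-4H}.$$

Take the largest such $n$. ∎

The counting uses only that the violators of a constraint form a convex set. The theorem thus remains true if upper bounds on concave functionals, such as expected concave utilities, are also allowed as constraints.

**Example 1** Let $0<H<1$ and $\lambda\ge0$. Put

$$Z_t=\int_0^t(t-u)^{H-1/2}e^{-\lambda(t-u)}dB_u,\qquad \theta_t=\vartheta(Z_t),$$

where $\vartheta:\mathbb R\to[a,b]$ is nonconstant and has a bounded continuous derivative. By the Clark–Ocone formula, the integrand of $M$ at time $u$ is

$$\int_u^T(t-u)^{H-1/2}e^{-\lambda(t-u)}E\big[(\vartheta^2)'(Z_t)\,\big|\,\mathcal F_u\big]\,dt .$$

After division by $(T-u)^{H+1/2}$, it converges in $L^2$ as $u\uparrow T$ to the nonzero variable $(\vartheta^2)'(Z_T)/(H+\frac12)$. So $\Delta(h)/h^{1+H}$ has a positive finite limit at $0$. Since $\Delta$ is nondecreasing and bounded, Assumption 2 holds.

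For a Brownian or Ornstein–Uhlenbeck factor, $H=1/2$, and $\mathcal N(\delta)\ge\exp(c_0\delta^{-1/4})$. Rougher factors give larger exponents.

**Example 2** Let $\tau_j=T(1-2^{-j})$ and $0<\varepsilon\le\min\{\varepsilon_0,b^2-a^2\}$. Put $\theta=a$ on $[0,\tau_1]$, and

$$\theta_t^2=a^2+\varepsilon\,\mathbf 1_{\{B_{\tau_j}>B_{\tau_{j-1}}\}}\quad\text{on }(\tau_j,\tau_{j+1}],\qquad j\ge1.$$

Clearly $\Delta(h)\le\varepsilon h$. Let $j$ be the first index with $\tau_{j-1}\ge T-h$. The $j$th indicator is independent of $\mathcal F_{T-h}$ and of the other indicators, and it acts for a time longer than $h/8$. Hence $\Delta(h)\ge\varepsilon h/16$. So Assumption 2 holds with $H=0$, and $\mathcal N(\delta)\ge\exp(c_0\delta^{-1/2})$.

## 5 A Matching Upper Bound

We use the entropy bound of Bronshtein (1976); see also Guntuboyina and Sen (2013, Theorem 3.2). Consider the convex $L$-Lipschitz functions on an interval of length $l$ that vanish at its left end. For every $\eta>0$, they can be divided into at most $\exp(C\sqrt{Ll/\eta})$ classes of uniform diameter at most $\eta$, where $C$ is absolute. As in the latter paper, we subdivide near the endpoints, where the slope may be large.

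**Theorem 4** *There is an absolute constant $C$ such that $\mathcal N(\delta)\le\exp(C\delta^{-1/2})$ for all $\delta>0$, in every market of Section 2.1. The constraints can be taken from kernels. In Example 2, therefore, $\log\mathcal N(\delta)$ has exact order $\delta^{-1/2}$ as $\delta\downarrow0$.*

**Proof** For a kernel $\rho$, put $\bar L_\rho=L_\rho/\|\rho\|_2$. This function is convex, and its slope at $p$ lies between $0$ and $(1-p)^{-1/2}$. For $j\ge1$, apply Bronshtein's bound to its increments

- on $[2^{-j-1},2^{-j}]$, with $\eta=\delta2^{-2j/3}$;
- on $[1-2^{-j},1-2^{-j-1}]$, with $\eta=\delta2^{-j/4}$.

The logarithms of the numbers of classes are at most $C\delta^{-1/2}2^{-j/6}$ and $C\delta^{-1/2}2^{-j/8}$ respectively. So the common refinement has at most $\exp(C\delta^{-1/2})$ classes. Two kernels in the same class satisfy

$$|\bar L_\rho(p)-\bar L_{\rho'}(p)|\le C\delta p^{2/3},\qquad 0\le p\le1.$$

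For $G\in\mathbb B$, let $p(y)$ be the Lebesgue measure of $\{G>y\}$. Then $p(y)\le\min\{1,4/y^2\}$, and by (1),

$$\frac{\langle G,\rho\rangle-1}{\|\rho\|_2}=\int_0^\infty\bar L_\rho(p(y))\,dy-\bar L_\rho(1).$$

Since $\int_0^\infty p(y)^{2/3}dy\le C$, this quantity varies by at most $C\delta$ within a class.

Impose $\langle G,\rho\rangle\le1$ for one kernel from each class. By Lemma 1, every $G\in\mathbb B$ satisfying these constraints is within $C\delta$ of $\mathbb A$. Rescaling $\delta$ completes the proof. ∎

## 6 Conclusions

The single budget constraint of the quantile formulation is unstable under unhedgeable changes in the Sharpe ratio. One coin toss gives each bounded distribution, up to affine maps, its own pricing kernel, and it removes the digital structure of Yaari's model. Persistent uncertainty can make even an approximate description require $\exp(c\delta^{-1/2})$ constraints, which is the worst possible order in our class of markets.

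Theorem 3 assumes that the Sharpe ratio is independent of the stock's noise. Its exponent is proved sharp only for $H=0$; for an Ornstein–Uhlenbeck factor our bounds leave the range from $1/4$ to $1/2$. Finally, we count constraints on the quantile function itself. This does not rule out methods that use auxiliary variables, or that search for the kernel of one given investor.

## References

[1] C. Bernard, J. S. Chen, and S. Vanduffel. Rationalizing investors' choices. *Journal of Mathematical Economics*, 59:10–23, 2015.

[2] C. Bernard and S. Sturm. Cost-efficiency in incomplete markets. arXiv:2206.12511, 2022.

[3] C. Bernard and S. Sturm. Examples and counterexamples of cost-efficiency in incomplete markets. arXiv:2407.08756, 2024.

[4] M. Bichuch and S. Sturm. Portfolio optimization under convex incentive schemes. *Finance and Stochastics*, 18:873–915, 2014.

[5] A. Bick. Quadratic-variation-based dynamic strategies. *Management Science*, 41:722–732, 1995.

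[6] K. Boudt, K. Dragun, and S. Vanduffel. The optimal payoff for a Yaari investor. *Quantitative Finance*, 22:1839–1852, 2022.

[7] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17:393–398, 1976.

[8] G. Carlier and R.-A. Dana. Law invariant concave utility functions and optimization problems with monotonicity and comonotonicity constraints. *Statistics & Decisions*, 24:127–152, 2006.

[9] P. H. Dybvig. Distributional analysis of portfolio choice. *Journal of Business*, 61:369–393, 1988.

[10] A. Guntuboyina and B. Sen. Covering numbers for convex functions. *IEEE Transactions on Information Theory*, 59, 2013. arXiv:1204.0147.

[11] X. D. He and Z. Jiang. Optimal payoff under the generalized dual theory of choice. *Operations Research Letters*, 49, 2021.

[12] X. D. He and X. Y. Zhou. Portfolio choice via quantiles. *Mathematical Finance*, 21:203–231, 2011.

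[13] H. Jin and X. Y. Zhou. Behavioral portfolio selection in continuous time. *Mathematical Finance*, 18:385–426, 2008.

[14] E. Jouini and H. Kallal. Efficient trading strategies in the presence of market frictions. *Review of Financial Studies*, 14:343–369, 2001.

[15] L. Rüschendorf and S. Vanduffel. On the construction of optimal payoffs. *Decisions in Economics and Finance*, 43, 2020.

[16] W. Schachermayer, M. Sîrbu, and E. Taflin. In which financial markets do mutual fund theorems hold true? *Finance and Stochastics*, 13:49–77, 2009.

[17] A. Schied. On the Neyman–Pearson problem for law-invariant risk measures and robust utility functionals. *Annals of Applied Probability*, 14:1398–1423, 2004.

[18] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36:423–439, 1965.

[19] M. E. Yaari. The dual theory of choice under risk. *Econometrica*, 55:95–115, 1987.
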